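# Error Correction with a Single Classifier under Targeted Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic proper learning when an adversary who knows the test point may replace an $\eta$-fraction of the training data. For a class of VC dimension $d$ and projection number $h$ (a Helly-type parameter), we give a learner with risk $O\big(h(\mathrm{opt}+d\eta\log\frac{e}{d\eta})\big)$, where $\mathrm{opt}$ is the best error in the class. The learner, `RelabelVote`, fits a classifier to every labeling of every small subsample and replaces their weighted vote by one member of the class. For all $d,h\ge2$, we construct a class on which the bound is optimal up to the logarithm. For halfspaces in $\mathbb R^p$, the best factor in front of $\mathrm{opt}$ is exactly $p+2$. On separable data our bound for halfspaces is $O(p^2\eta\log\frac e{p\eta})$, against the previous $O(p^3\eta)$. In this last case a gap to the lower bound $\Omega(p\eta)$ remains.

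## 1 Introduction

A few corrupted training examples can do much more harm when the adversary knows the test point. If it may replace an $\eta$-fraction of a realizable sample, the optimal risk for a class of VC dimension $d$ is $\Theta(d\eta)$ (Hanneke et al., 2022). The learner attaining this rate outputs a majority vote. Less is known about *proper* learners, which must return one member of the class. Hanneke et al. obtain a halfspace of risk $O(p^3\eta)$ for separable data in $\mathbb R^p$, and leave the characterization of proper learning open. For non-realizable data they give an improper deterministic learner of risk $C\cdot\mathrm{opt}+O(d\eta)$, prove that $C\ge2$, and leave the best constant open.

In this paper we determine the price of proper learning in terms of $d$ and the projection number $h$ of the class.

- **The rate.** Over classes with these parameters, the optimal worst-case risk of a deterministic proper learner is of order $\min\{1,h(\mathrm{opt}+d\eta)\}$, up to a factor $\log\frac e{d\eta}$ on the term $d\eta$.
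- **The constant.** For finite classes and for halfspaces, the best factor in front of $\mathrm{opt}$ is exactly $h$. For halfspaces this is $p+2$. For improper learners it is $2$.
- **Separable data.** A single halfspace can have risk $O(p^2\eta\log\frac e{p\eta})$. Risk $\varepsilon$ is therefore attainable at a budget of order $\varepsilon/(p^2\log(p/\varepsilon))$, where the earlier bound needed $\varepsilon/p^3$.

The third result does not determine the exponent of $p$ for exactly separable data. It narrows the range from $[1,3]$ to $[1,2]$, at the cost of a logarithm in $1/\eta$.

Our starting point is the error-correction scheme of Laxman, Mittal and Venkatesan (2013). They train classifiers on many small random subsets of corrupted data and let the vote restore the training labels. We also prove our main bound as an error-correction statement about a fixed data set.

The difficulty is that one member of the class can imitate a vote only where the dissent is below $1/h$. Keeping the fraction of corrupted subsets below $1/h$ forces the subsets to be $h$ times smaller, and the classifiers $h$ times less accurate. We allow a constant fraction of the subsets to be corrupted. We discard the labels of each subset, try all its labelings, and weight each resulting classifier by its fit to the whole data set. A corrupted point can then only split each labeling in two. As a result, the wrong vote at any test point is at most a constant *multiple* of a quantity that depends on the clean data alone.

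**Related Work:** Voting over subsamples was used to certify predictions under poisoning by Levine and Feizi (2021), and was analyzed in the PAC model by Gao et al. (2021). The closest work is Hanneke et al. (2022). From it we take the final step of projecting a vote back to the class, which rests on Bousquet et al. (2020). Their reduction loses a factor of order $h^2$ over its base learner. Our lower bounds extend their argument for $C\ge2$, which combines continuity with concentration of measure.

Chornomaz et al. (2025) show that randomized, possibly improper, learners have optimal excess risk $\widetilde\Theta(\sqrt{d\eta})$. Applying exponential weights (McSherry and Talwar, 2007) to the labelings of a subsample is a known device in private and stable learning (Beimel et al., 2013; Dagan and Feldman, 2020). The constant $2$ for improper learners can also be obtained by thresholding such a stable predictor, so we claim little novelty for it. The new ingredients here are the multiplicative envelope of Section 3.1 and the lower bounds for proper learners.

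## 2 Error correction under targeted poisoning

An example is a pair $z=(x,y)\in\mathcal X\times\{-1,+1\}$. Let $\mathcal H$ be a class of classifiers on $\mathcal X$ with VC dimension $d\ge1$. For a data set $S=(z_1,\dots,z_n)$, let $F_S(f)$ be the number of positions that $f$ misclassifies, and put $F_S^*=\min_{f\in\mathcal H}F_S(f)$.

A *learner* $A$ is a deterministic map from data sets to classifiers. It is *proper* if its output always lies in $\mathcal H$. We make the usual measurability assumptions.

**Definition 1 [Vulnerability and Risk]** An example $z$ is *$k$-vulnerable* for $S$ if $A(S')$ misclassifies $z$ for some $S'$ obtained by replacing at most $k$ entries of $S$. For a distribution $D$ on examples,
$$
\mathrm{Risk}(A,D)=\Pr_{S\sim D^n,\ z\sim D}\big[z\text{ is }\lfloor\eta n\rfloor\text{-vulnerable for }S\big].
$$
We write $\mathrm{opt}(D)=\inf_{f\in\mathcal H}\Pr_{(x,y)\sim D}[f(x)\ne y]$.

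This is the adversarial risk of Hanneke et al. (2022). The adversary may change both features and labels, and may use a different $S'$ for each target.

The next two notions follow Bousquet et al. (2020), with real weights in place of multiplicities.

**Definition 2 [Projection Number and Hollow Stars]** The *projection number* of $\mathcal H$ is the least integer $h\ge2$ such that, for every finitely supported probability measure $\mu$ on $\mathcal H$, some $\bar f\in\mathcal H$ satisfies
$$
\mu\{f:f(x)=\bar f(x)\}\ge 1/h\qquad\text{for all }x\in\mathcal X. \tag{1}
$$
A *hollow star* is a finite set of examples that is not realizable by $\mathcal H$, although each of its proper subsets is.

Condition (1) says that $\bar f$ is correct on every example misclassified by weight less than $1/h$.

The projection number is at least the size of any hollow star. To see this, take for each member of the star a classifier that errs only on that member, and let $\mu$ be uniform on these classifiers. For finite classes the projection number equals the size of the largest hollow star. Indeed, if (1) cannot be met, the examples misclassified by weight less than $1/h$ contain a hollow star. Every classifier errs on one of its members, so it has more than $h$ members.

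By a halfspace we mean a classifier $x\mapsto\mathrm{sign}(\langle a,x\rangle+b)$ with $(a,b)\in\mathbb R^{p+1}$ and $\mathrm{sign}(0)=+1$. Halfspaces have VC dimension $p+1$. The following fact is standard.

**Lemma 3 [Halfspaces]** Halfspaces in $\mathbb R^p$ have projection number $p+2$ and a hollow star of size $p+2$.

*Proof.* Label the vertices of a simplex $+1$ and its centroid $-1$. This set is not realizable. Any $p+1$ of its points are affinely independent, so it is a hollow star.

Now let $\mu$ be given, and choose a parameter vector for each halfspace in its support. For each subset $B$ of the support with $\mu(B)>1-\frac1{p+2}$, let $K_B\subset\mathbb R^{p+1}$ be the convex hull of its parameters. Any $p+2$ such subsets share a member. By Helly's theorem, some parameter lies in every $K_B$. Let $\bar f$ be its halfspace.

If (1) failed at $x$, the halfspaces in the support that disagree with $\bar f$ at $x$ would form one of the sets $B$. The parameters that give $x$ a fixed label form a convex set, so $K_B$ could not contain the parameter of $\bar f$. ∎

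## 3 The `RelabelVote` algorithm

The algorithm has one parameter, the largest subsample size $s\ge d$. Put
$$
\Lambda=d\ln\frac{e(s+1)}d,\qquad \beta=\frac\Lambda s,\qquad \lambda=\frac sn .
$$
By Sauer's lemma (Sauer, 1972), $\mathcal H$ realizes at most $e^\Lambda$ labelings of any sequence of at most $s+1$ points.

> **Algorithm 1** `RelabelVote`
>
> **Input:** possibly corrupted data $S$ of size $n$; subsample size $s$.
>
> /\* Training \*/
>
> For each $r=0,\dots,s$, each index sequence $R\in[n]^r$, and each labeling $\sigma$ that $\mathcal H$ realizes on the points indexed by $R$:
>
> 1. Let $f_{R,\sigma}$ minimize $F_S$ among the members of $\mathcal H$ that give these points the labeling $\sigma$.
> 2. Give it weight $e^{-\beta r}\,n^{-r}\,e^{-\lambda F_S(f_{R,\sigma})}$.
>
> /\* Error-correction \*/
>
> Normalize the weights to a probability measure $\mu_S$.
>
> **Output:** a classifier $\bar f\in\mathcal H$ satisfying (1) for $\mu_S$.

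Ties are broken by any fixed rule. The algorithm sums over all subsamples, so it uses no randomness. We make no claim of computational efficiency.

The analysis rests on an upper envelope of $\mu_S$ with two properties.

- Replacing $k$ examples changes the envelope of every set of classifiers by a factor of at most $e^{2sk/n}$.
- For a typical training example, the classifiers that misclassify it have a small envelope.

### 3.1 Error correction analysis

For $\mathcal A\subseteq\mathcal H$ and an index sequence $R$, define
$$
w_S(R,\mathcal A)=\sum_\sigma\max\big\{e^{-\lambda F_S(f)}: f\in\mathcal A\text{ gives the points indexed by }R\text{ the labeling }\sigma\big\},
$$
where an empty maximum is $0$. With $R$ uniform in $[n]^r$, put
$$
Z_{S,r}(\mathcal A)=\mathbb E_R\,w_S(R,\mathcal A),\qquad
Z_S(\mathcal A)=\sum_{r=0}^s e^{-\beta r}Z_{S,r}(\mathcal A).
$$
The total weight assigned by the algorithm is $Z_S(\mathcal H)$. If $f_{R,\sigma}\in\mathcal A$, it attains the maximum in the corresponding term of $w_S(R,\mathcal A)$. Hence
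$$
\mu_S(\mathcal A)\le Z_S(\mathcal A)/Z_S(\mathcal H). \tag{2}
$$

The value $w_S(R,\mathcal A)$ does not depend on the order of $R$. Appending an index $i$ replaces each term $\max(u,v)$ by $u+v$, where $u$ and $v$ are the maxima for the two labels of $x_i$. Therefore
$$
w_S(R,\mathcal A)\le w_S((R,i),\mathcal A)\le2\,w_S(R,\mathcal A). \tag{3}
$$

**Lemma 4 [Stability of the Envelope]** If $S$ and $S'$ differ in at most $k$ positions, then $Z_{S'}(\mathcal A)\le e^{2sk/n}Z_S(\mathcal A)$ for every $\mathcal A\subseteq\mathcal H$.

*Proof.* Let $K$ be the set of positions where the data sets differ. Fix $r\le s$ and draw $R$ uniformly from $[n]^r$. Let $J$ be the number of its entries in $K$, and let $R^\circ$ be the sequence that remains when they are removed.

The two data sets have the same points at $R^\circ$, and $|F_S-F_{S'}|\le k$. So (3) gives
$$
w_{S'}(R,\mathcal A)\le2^Jw_{S'}(R^\circ,\mathcal A)\le2^Je^{\lambda k}w_S(R^\circ,\mathcal A).
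$$
Given $J=j$, the sequence $R^\circ$ is uniform in $([n]\setminus K)^{r-j}$. By (3), the function $U(j)=\mathbb E[w_S(R^\circ,\mathcal A)\mid J=j]$ is non-increasing, and $\mathbb E\,U(J)\le Z_{S,r}(\mathcal A)$.

An increasing and a non-increasing function of one random variable have non-positive covariance. Thus
$$
Z_{S',r}(\mathcal A)\le e^{\lambda k}\,\mathbb E[2^J]\,\mathbb E[U(J)]
\le e^{\lambda k}(1+k/n)^rZ_{S,r}(\mathcal A)\le e^{2sk/n}Z_{S,r}(\mathcal A).
$$
Multiply by $e^{-\beta r}$ and sum over $r$. ∎

Now fix the clean data set $S$, and let $\mathcal E_i$ be the set of members of $\mathcal H$ that misclassify $z_i$.

**Lemma 5 [Size of the Envelope]**
$$
\frac1n\sum_{i=1}^nZ_S(\mathcal E_i)\le\Big(\frac{F_S^*}n+\beta+e^\beta-1\Big)Z_S(\mathcal H).
$$

*Proof.* Abbreviate $w(R)=w_S(R,\mathcal H)$, $Z_r=Z_{S,r}(\mathcal H)$ and $Z=Z_S(\mathcal H)$.

Fix $R$, a realized labeling $\sigma$, and an index $i$. Among classifiers with labeling $\sigma$, let $u$ be the largest value of $e^{-\lambda F_S}$ inside $\mathcal E_i$, and let $v$ be the largest outside it. Put $b_\sigma=\max(u,v)=e^{-\lambda F_S(f_{R,\sigma})}$.

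If $f_{R,\sigma}\in\mathcal E_i$, then $u=b_\sigma$. Otherwise $u=\min(u,v)$. In both cases
$$
u\le b_\sigma\mathbf 1[f_{R,\sigma}\in\mathcal E_i]+\min(u,v).
$$
Since $\min(u,v)=u+v-\max(u,v)$, the last term sums over $\sigma$ to $w((R,i))-w(R)$. Averaging over $i$ gives
$$
\frac1n\sum_iw_S(R,\mathcal E_i)\le\frac1n\sum_\sigma b_\sigma F_S(f_{R,\sigma})+\Big[\frac1n\sum_iw((R,i))-w(R)\Big]. \tag{4}
$$

For the first term, consider the probability vector $\pi_\sigma=b_\sigma/w(R)$. It has at most $e^\Lambda$ entries, and $w(R)\ge e^{-\lambda F_S^*}$. Hence
$$
\Lambda\ge\sum_\sigma\pi_\sigma\ln\frac1{\pi_\sigma}
=\lambda\sum_\sigma\pi_\sigma F_S(f_{R,\sigma})+\ln w(R)
\ge\lambda\Big(\sum_\sigma\pi_\sigma F_S(f_{R,\sigma})-F_S^*\Big).
$$
As $\Lambda/(\lambda n)=\beta$, the first term of (4) is at most $(F_S^*/n+\beta)\,w(R)$.

The bracket in (4) has mean $Z_{r+1}-Z_r$ over $R\in[n]^r$. We have $Z_0=e^{-\lambda F_S^*}$ and $Z_{s+1}\le e^\Lambda Z_0=e^{\beta s}Z_0$. Therefore
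$$
\sum_{r=0}^se^{-\beta r}Z_{r+1}=e^\beta(Z-Z_0)+e^{-\beta s}Z_{s+1}\le e^\beta Z .
$$
Now average (4) over $R$, multiply by $e^{-\beta r}$, and sum over $r$. The first terms contribute at most $(F_S^*/n+\beta)Z$, and the brackets contribute at most $(e^\beta-1)Z$. ∎

Suppose that $z_i$ is $k$-vulnerable for $S$, and let $S'$ be a successful attack. The output on $S'$ misclassifies $z_i$, so (1) gives $\mu_{S'}(\mathcal E_i)\ge1/h$. Apply (2), and then Lemma 4 once in each direction:
$$
\frac1h\le\frac{Z_{S'}(\mathcal E_i)}{Z_{S'}(\mathcal H)}\le e^{4sk/n}\,\frac{Z_S(\mathcal E_i)}{Z_S(\mathcal H)} .
$$
The right side does not depend on the attack, so Markov's inequality and Lemma 5 bound the number of such $i$. If $\beta\le1$, then $\beta+e^\beta-1\le3\beta$. If $\beta>1$, the bound below is trivial. We have proved the following.

**Theorem 6 [Error-correction]** For every data set $S$ and every $k$, the fraction of positions $i$ at which $z_i$ is $k$-vulnerable under `RelabelVote` is at most
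$$
h\,e^{4sk/n}\Big(\frac{F_S^*}n+3\beta\Big).
$$

Thus there is one small exceptional set, determined by the clean data, outside of which the output restores the clean labels under every attack.

To pass to a fresh test example, draw $S\sim D^n$, $z\sim D$ and a uniform index $j$, independently. Let $S^j$ be $S$ with its $j$-th entry replaced by $z$. Then $S^j\sim D^n$, independently of $j$. If $z$ is $k$-vulnerable for $S$, then the $j$-th entry of $S^j$ is $(k+1)$-vulnerable for $S^j$.

For $n\ge1/\eta$ we have $\lfloor\eta n\rfloor+1\le2\eta n$. Also $\mathbb EF_S^*\le n\,\mathrm{opt}(D)$. Theorem 6 therefore gives
$$
\mathrm{Risk}\le h\,e^{8s\eta}\Big(\mathrm{opt}(D)+\frac{3d}s\ln\frac{e(s+1)}d\Big). \tag{5}
$$
When $d\eta\le1$, both $s=\lceil1/\eta\rceil$ and $s=\lceil\sqrt{d/\eta}\,\rceil$ are at least $d$. The first has $s\eta\le2$, and the second has $s\eta\le2\sqrt{d\eta}$. Substituting them in (5) gives our main upper bound.

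**Theorem 7 [Risk of Proper Learning]** Let $\mathcal H$ have VC dimension $d$ and projection number $h$. Let $d\eta\le1$ and $n\ge1/\eta$, and put $L=\ln\frac e{d\eta}$. With $s=\lceil1/\eta\rceil$, `RelabelVote` satisfies, for every $D$,
$$
\mathrm{Risk}=O\big(h\,(\mathrm{opt}(D)+d\eta L)\big).
$$
With $s=\lceil\sqrt{d/\eta}\,\rceil$, it satisfies
$$
\mathrm{Risk}\le h\cdot\mathrm{opt}(D)+O\big(h\sqrt{d\eta}\,L\big).
$$
The hidden constants are absolute.

The proof used the output only through (1). The weighted majority of $\mu_S$ satisfies (1) with $h=2$. Both bounds therefore hold with $h=2$ for an improper deterministic learner, on every class of VC dimension $d$.

### 3.2 Importance of the projection number

The factor $h$ multiplies both $\mathrm{opt}$ and $d\eta$ in Theorem 7. We now show that it is needed in both places.

A proper learner errs on some member of every hollow star. As the masses of the members vary, the learner must shift its error from one member to another. At some choice of masses it hesitates among nearly all of them, and the adversary can then decide where the error falls.

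**Theorem 8 [The Factor in Front of opt]** Suppose $\mathcal H$ has a hollow star of size $h\ge2$. Let $0<\delta<1/2$ and $n\ge8\eta^{-2}\ln(4h/\delta^2)$. For every proper learner:

(a) some $D$ has $\mathrm{opt}(D)\le1/h$ and risk at least $1-2\delta$;

(b) for each $0<\tau\le\frac1{2h}$, some $D$ has $\mathrm{opt}(D)\le\tau$ and risk at least $(1-2\delta)(h-1)\tau$.

The proof is in Appendix B.

Call a factor $C$ *attainable* if, for every $\varepsilon>0$, there are a budget $\eta>0$ and a learner with risk at most $C\cdot\mathrm{opt}(D)+\varepsilon$ for all $D$ and all large $n$. Theorem 7 shows that the projection number is attainable by proper learners. Theorem 8(a) shows that no factor below the size of a hollow star is. The two agree for finite classes and for halfspaces.

For improper learners, the proof of (a) applies to the pair $(x,+1),(x,-1)$, where $x$ is a point on which $\mathcal H$ is not constant. This recovers the lower bound of Hanneke et al. (2022), so their constant $2$ is the least attainable factor.

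For the second term we use a class with about $h/2$ modes. Choosing a mode commits the learner to $d$ further decisions, each of which can be attacked at a cost of order $\eta$. The adversary first selects the mode and then attacks the decision.

**Theorem 9 [The Product $hd$]** For all integers $d,h\ge2$ there is a class of VC dimension $d$, with projection number at most $h$ and a hollow star of size $2\lfloor h/2\rfloor$, that has the following property. For every $\eta\in(0,1)$ and $n\ge8\eta^{-2}\ln(4h)$, every proper learner has risk at least $\frac1{48}\min\{1,hd\eta\}$ on some realizable distribution.

The proof is in Appendix C. On this class we may also apply Theorem 8(b), with $\delta=1/4$ and with $\min\{\tau,\frac1{2h}\}$ in place of $\tau$. Since $2\lfloor h/2\rfloor-1\ge h/3$, we obtain the following.

**Corollary 10 [Optimal Rate]** Let $d,h\ge2$, $d\eta\le1$, $\tau\ge0$ and $n\ge8\eta^{-2}\ln(64h)$. Consider the minimax risk of deterministic proper learners over distributions with $\mathrm{opt}(D)\le\tau$. Its supremum over classes of VC dimension $d$ and projection number at most $h$ lies between
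$$
c\,\min\{1,\ h(\tau+d\eta)\}\qquad\text{and}\qquad C\,\min\Big\{1,\ h\Big(\tau+d\eta\ln\frac e{d\eta}\Big)\Big\},
$$
for absolute constants $c,C>0$.

## 4 Linear classifiers

By Lemma 3, halfspaces in $\mathbb R^p$ have $d=p+1$ and $h=p+2$. Table 1 collects the consequences for deterministic proper learners. Here $(p+1)\eta\le1$, $n$ is large, $L=\ln\frac e{p\eta}$, and all risks are capped at $1$. The term $p\eta$ in the lower bounds is due to Hanneke et al. (2022).

| Setting | Hanneke et al. (2022) | Upper bound here | Lower bound |
|---|---|---|---|
| Separable data | $O(p^3\eta)$ | $O(p^2\eta L)$ | $\Omega(p\eta)$ |
| $\mathrm{opt}\le\tau$ | none given | $O(p\tau+p^2\eta L)$ | $\Omega(p\tau+p\eta)$ |
| Least attainable factor | none given | $p+2$ | $p+2$ |

*Table 1: Learning a single halfspace under targeted poisoning.*

For $\tau\ge p\eta L$, the optimal risk is $\Theta(\min\{1,p\tau\})$, whereas an improper learner achieves $O(\tau)$. In this range, insisting on one halfspace costs a factor of order $p$ until the risk saturates.

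For separable data, the new bound improves on $O(p^3\eta)$ by a factor of order $p/L$. It is weaker than that bound only when $\eta$ is exponentially small in $p$.

## 5 Conclusions

Voting over relabeled subsamples gives a deterministic proper learner whose risk is optimal, up to one logarithm, in terms of VC dimension and projection number. It also attains the exact factor in front of $\mathrm{opt}$ for finite classes and halfspaces.

Two questions remain open. The first is whether the logarithm can be removed. The second is the true exponent of $p$ for exactly separable halfspaces. By Theorem 9, an exponent below $2$ would have to use more about halfspaces than their VC dimension and projection number.

## Appendix A. From occasional errors to vulnerability

We use McDiarmid's inequality (McDiarmid, 1989). If a function of $n$ independent variables changes by at most $1$ when one variable changes, then it exceeds its mean by $t$ or more with probability at most $e^{-2t^2/n}$. The same bound holds below the mean.

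**Lemma 11** Let $D,D'$ be finitely supported distributions at total variation distance at most $\eta/4$. Suppose that $A(S')$ misclassifies an example $z$ with probability at least $\rho$ over $S'\sim D'^n$. If $0<\delta<1$ and $n\ge8\eta^{-2}\ln\frac2{\rho\delta}$, then $z$ is $\lfloor\eta n\rfloor$-vulnerable for $S\sim D^n$ with probability at least $1-\delta$.

*Proof.* Couple $S$ and $S'$ entry by entry, so that entries differ independently with probability at most $\eta/4$. Their Hamming distance exceeds $\eta n/2$ with probability at most $e^{-\eta^2n/8}\le\delta/2$.

Let $\Delta(S')$ be the Hamming distance from $S'$ to the nearest data set on which $A$ misclassifies $z$. It vanishes with probability at least $\rho$, so $\rho\le e^{-2(\mathbb E\Delta)^2/n}$. Hence $\mathbb E\Delta\le\sqrt{n\ln(1/\rho)/2}\le\eta n/4$. It follows that $\Delta>\eta n/2$ with probability at most $\delta/2$. The triangle inequality finishes the proof. ∎

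## Appendix B. Proof of Theorem 8

Let $z_1,\dots,z_h$ be the hollow star. For a distribution supported on it, $\mathrm{opt}$ is at most the smallest of the $h$ masses. Let $q_j$ be the probability that the learner, trained on $n$ clean examples from that distribution, misclassifies $z_j$. Each $q_j$ is a polynomial in the masses. Since the learner is proper, $\sum_jq_j\ge1$.

**(a)** For a probability vector $m\in\mathbb R^h$, give $z_j$ mass $m_j$. Then $\mathrm{opt}\le1/h$. By Brouwer's theorem, the map $m\mapsto q(m)/\sum_jq_j(m)$ has a fixed point. There, $q_j\ge m_j$ for every $j$.

The examples with $m_j\ge\delta/h$ have total mass at least $1-\delta$. By Lemma 11 with $D'=D$, each of them is vulnerable with probability at least $1-\delta$. The risk is at least $(1-\delta)^2\ge1-2\delta$.

**(b)** Put $M=(h-1)\tau\le1/2$. For a probability vector $m\in\mathbb R^{h-1}$, give $z_j$ mass $Mm_j$ for $j<h$, and give $z_h$ mass $1-M$. Then $\mathrm{opt}\le\tau$.

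If $q_h\ge1/2$ for some $m$, Lemma 11 gives risk at least $(1-\delta)(1-M)\ge(1-\delta)M$.

Otherwise $\sum_{j<h}q_j\ge1/2$ for all $m$. A fixed point of $m\mapsto(q_j)_{j<h}/\sum_{j<h}q_j$ then has $q_j\ge m_j/2$ for all $j<h$. The examples with $m_j\ge\delta/h$ have total mass at least $(1-\delta)M$. Lemma 11 with $\rho=\delta/(2h)$ gives risk at least $(1-\delta)^2M$. ∎

## Appendix C. Proof of Theorem 9

**The class.** Put $g=\lfloor h/2\rfloor$. The domain consists of a point $*$ and $g$ clusters. Cluster $j$ contains a point $c_j$ and the points $(j,a,t)$ with $a\in[d]$ and $t\in\{1,2,\dots\}$. The points with a given pair $(j,a)$ form a *row*.

For $j\in[g]$ and $u\in\{0,1,2,\dots\}^d$, the classifier $f_{j,u}$ gives the label $-1$ to $c_j$ and to every $(j,a,t)$ with $t\ne u_a$. It gives $+1$ to all other points. We call $j$ its *mode*.

*VC dimension.* The $d$ points $(1,a,1)$ are shattered. Conversely, take a shattered set of at least three points. It lies in one cluster $j$, because all its points can be labeled $-1$ at once. A label $+1$ on $c_j$, or on two points of one row, forces $+1$ on the whole cluster. So the set omits $c_j$ and has at most one point per row. Since $d\ge2$, the VC dimension is $d$.

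*Projection number.* Given $\mu$, choose a mode $j$ of weight at least $1/g$. For each $a$, set $\bar u_a=t$ if the classifiers with $u_a=t\ge1$ carry more than half the weight of that mode. If there is no such $t$, set $\bar u_a=0$. At every point, $f_{j,\bar u}$ agrees with at least half the weight of mode $j$. So the projection number is at most $2g\le h$.

*Hollow star.* Label the $2g$ points $(j,1,1),(j,1,2)$, $j\in[g]$, with $+1$. A classifier of mode $j$ errs on at least one point of the $j$-th pair. It can be chosen to err on either one alone. So these examples form a hollow star.

**The distributions.** All labels will be $+1$. Put
$$
\theta=\min\Big\{\frac\eta8,\frac1{2gd}\Big\},\qquad K=\{\nu\in\mathbb R^g:\nu\ge0,\ \|\nu\|_1\le\tfrac12\}.
$$
Let $N$ be a large integer, fixed below. For $\xi\in[N]^{[g]\times[d]}$ and $\nu\in K$, the distribution $D_{\xi,\nu}$ gives mass $\nu_j$ to $c_j$, mass $\theta$ to each point $(j,a,\xi_{ja})$, and the remaining mass to $*$. If $\nu_j=0$, it is realized by $f_{j,u}$ with $u_a=\xi_{ja}$.

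**Balancing the modes.** Fix a proper learner and a vector $\xi$. Let $\varphi_j(\nu)$ be the probability that the output has mode $j$ on a clean sample from $D_{\xi,\nu}$. The probability vector $\varphi(\nu)$ is continuous in $\nu$. Define
$$
\kappa(\nu)=\min_j\big(\nu_j+\varphi_j(\nu)\big),\qquad\psi(\nu)=\nu+\varphi(\nu)-\kappa(\nu)\mathbf 1 .
$$
The map $\nu\mapsto\psi(\nu)/\max\{1,2\|\psi(\nu)\|_1\}$ sends $K$ continuously into itself. Let $\nu=\nu(\xi)$ be a fixed point, and write $D_\xi=D_{\xi,\nu(\xi)}$. Since $\psi$ always has a zero coordinate, so does $\nu$. Hence $D_\xi$ is realizable.

The fixed point equation reads
$$
\varphi(\nu)=\gamma\,\nu+\kappa\mathbf 1,\qquad\text{where }\gamma=\max\{1,2\|\psi\|_1\}-1\ge0\text{ and }\kappa\ge0 .
$$

Suppose $\gamma>0$. Then $\|\nu\|_1=1/2$, and averaging the coordinates gives $\frac1g=\frac\gamma{2g}+\kappa$. Every $j$ with $\nu_j\ge\frac1{4g}$ therefore has $\varphi_j\ge\frac1{2g}$. The corresponding points $c_j$ have total mass at least $1/4$, and a classifier of mode $j$ errs on $c_j$. Lemma 11, with $\rho=\frac1{2g}$ and $\delta=\frac12$, gives risk at least $1/8$ on $D_\xi$. This proves the theorem in that case.

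We may now assume that $\gamma=0$ for every $\xi$. Under each $D_\xi$, every mode then has probability exactly $1/g$.

**Choosing $\xi$.** Say that the learner *follows* $\xi$ at $(j,a)$ if, on a clean sample from $D_\xi$, it outputs some $f_{j,u}$ with $u_a=\xi_{ja}$ with probability at least $\frac1{2g}$.

Partition $K$ into finitely many cells of $\ell_1$-diameter at most $\eta/8$. Color each $\xi$ by the cell containing $\nu(\xi)$, together with the set of positions at which the learner follows it. The number of colors is at most some $Q$ that does not depend on $N$. Take $N>gdQ$.

Fix a position $(j,a)$ and consider any line of $N$ vectors that differ only there. At most $Q$ of them have a color that appears only once on the line. A union bound over the $gd$ positions gives a vector $\xi$ with the following property: for every $(j,a)$, some $\xi'$ of the same color differs from $\xi$ exactly at $(j,a)$.

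**The attack.** Let $D=D_\xi$. Fix $(j,a)$, and let $z$ be the example $((j,a,\xi_{ja}),+1)$. There are two cases.

- *The learner does not follow $\xi$ at $(j,a)$.* Under $D$, it outputs mode $j$ with $u_a\ne\xi_{ja}$ with probability at least $\frac1g-\frac1{2g}=\frac1{2g}$. Such an output misclassifies $z$. Put $D'=D$.
- *The learner follows $\xi$ at $(j,a)$.* Then it also follows $\xi'$ there. Put $D'=D_{\xi'}$. Under $D'$, with probability at least $\frac1{2g}$, it outputs mode $j$ with $u_a=\xi'_{ja}\ne\xi_{ja}$, which misclassifies $z$. The total variation distance between $D$ and $D'$ is at most $\theta+\|\nu(\xi)-\nu(\xi')\|_1\le\eta/4$.

In both cases, Lemma 11 shows that $z$ is vulnerable for $S\sim D^n$ with probability at least $1/2$. Summing over the $gd$ positions and using $g\ge h/3$,
$$
\mathrm{Risk}\ge\frac{gd\,\theta}2=\min\Big\{\frac{gd\eta}{16},\frac14\Big\}\ge\frac1{48}\min\{1,hd\eta\}. \qquad\blacksquare
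$$
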